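# Optimal rates for solving monotone equilibrium problems by exact auxiliary problems, with an application to zero-sum games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best dimension-free accuracy of methods which, like the projection algorithms of Dinh and Muu, solve auxiliary convex programs exactly and perform linesearches. Let the feasible set be compact and convex with diameter at most $D$. Let the bifunction be convex in its second variable and have a concave modulus of continuity $\omega$ in its first. For monotone bifunctions, the optimal worst-case dual gap after $N$ steps is of order $\omega(DN^{-1/2})$, and the worst case is attained by zero-sum games. For cyclically monotone bifunctions the order is $\omega(DN^{-3/2})$. For Lipschitz bifunctions that are monotone or strongly monotone, the auxiliary programs do not improve the worst-case order of the subgradient method. The lower bounds hold for randomized methods in dimension $O(N^5)$.

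**Keywords:** monotone equilibria; Ky Fan inequality; auxiliary problem principle; linesearch; lower complexity bound; zero-sum game

**AMS Subject Classifications:** 65K10; 90C33; 90C60

## 1. Introduction and motivation

Let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\Omega\supset C$ be open and convex. Given $f:\Omega\times\Omega\to\mathbb R$ vanishing on the diagonal, we study the equilibrium problem

$$\text{find } x^*\in C \text{ with } f(x^*,y)\ge0\quad\forall y\in C. \tag{EP}$$

Many algorithms for (EP) are built on the auxiliary program

$$\min\Big\{f(x,y)+\frac1{2\rho}\|y-x\|^2:\ y\in C\Big\} \tag{1.1}$$

or a Bregman version of it. They are often analysed under Mastroeni's Lipschitz-type condition [1]

$$f(x,z)\le f(x,y)+f(y,z)+c\big(\|x-y\|^2+\|y-z\|^2\big)\quad\forall x,y,z\in C. \tag{1.2}$$

This condition gives convergence of the extragradient method [2] and, with strong monotonicity, linear rates [3]. Dinh and Muu [4] work without it. Extending the method of Solodov and Svaiter [5], they follow (1.1) with an Armijo linesearch and a projection. They prove convergence for continuous bifunctions that are pseudomonotone with respect to the solution set. Their second algorithm finds the solution nearest to a given point. No rate is given for either algorithm. Linesearches continue to be used to avoid (1.2); see e.g. [6].

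Program (1.1) uses the whole function $f(x,\cdot)$ and can cost much more than one subgradient. We ask how fast any method with this information can be.

The usual hard instances do not answer the question. The $N^{-1/2}$ bound of Nemirovski and Yudin [7] concerns $f(x,y)=\Phi(y)-\Phi(x)$, and here a single function $f(x,\cdot)$ reveals the entire problem. Suppose instead that $f(x,y)=\langle F(x),y-x\rangle$ is $L$-Lipschitz in $x$ on a ball of diameter $D$. Then $F$ is $2L/D$-Lipschitz, and the rate $LD/N$ is attainable [8]. Accordingly, the $\varepsilon^{-2}$ lower bound of [9] uses operators with Lipschitz constant $1/\varepsilon$.

Bilinear games give lower bounds of order $1/N$ [10], and geometric ones in the strongly convex–concave case, including for proximal methods [11]. To our knowledge these are the best bounds previously available for our question. The best-response lower bound of [12] concerns matrix games and an oracle that does not return whole payoff functions. For finite sums of Lipschitz convex functions, exact proximal steps improve $\varepsilon^{-2}$ to $\varepsilon^{-1}$ [13], so one might expect a similar gain here.

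We have two aims. The first is to show that there is no such gain for monotone problems, even for zero-sum games. The second is to show that under cyclic monotonicity the number of steps falls to its cube root, and no further. For $L$-Lipschitz bifunctions, the optimal dimension-free orders after $N$ steps are as follows. The middle column is classical, and the last is established here.

| Class and error measure | Subgradients only | Exact auxiliary programs |
|---|---|---|
| monotone, dual gap | $LD\,N^{-1/2}$ | $LD\,N^{-1/2}$ |
| $\gamma$-strongly monotone, distance | $(L/\gamma)N^{-1/2}$ | $(L/\gamma)N^{-1/2}$ |
| cyclically monotone, dual gap | $LD\,N^{-1/2}$ | $LD\,N^{-3/2}$ |

Staggered affine functions, and the way of hiding them from a randomized method, go back to Nemirovski [14]; see also [13]. The main new ingredient is a coupling of two sequences of running maxima.

Section 2 describes the class of methods. Section 3 treats monotone and strongly monotone problems on a ball. Section 4 treats zero-sum games, for every modulus of continuity and every constant in (1.2). Section 5 settles the cyclically monotone case.

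## 2. Preliminaries

The norm is Euclidean, $P_C$ is the projection onto $C$, $t_+=\max\{t,0\}$, and $D>0$ bounds the diameter of $C$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It satisfies

$$\omega(r)\min\{1,t/r\}\le\omega(t)\le\omega(r)\max\{1,t/r\}\qquad(r>0,\ t\ge0). \tag{2.1}$$

**Definition 2.1** The bifunction $f$ is called

(a) *monotone* if $f(x,y)+f(y,x)\le0$ for all $x,y\in C$;

(b) *$\gamma$-strongly monotone* if $f(x,y)+f(y,x)\le-\gamma\|x-y\|^2$ for all $x,y\in C$;

(c) *cyclically monotone* if there is $\Phi:C\to\mathbb R$ with $f(x,y)\le\Phi(y)-\Phi(x)$ for all $x,y\in C$.

Property (c) holds exactly when the sum of $f$ along every finite cycle is nonpositive. To obtain $\Phi(y)$ from the cycle condition, take the supremum of the sums along chains from a fixed point to $y$.

We use the following assumptions.

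(A1) $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for all $x,x',y\in C$.

(A2) $f$ is continuous on $\Omega\times\Omega$, and $f(x,\cdot)$ is convex on $\Omega$ for every $x\in C$.

(A3) $f$ is monotone.

We call $f$ *$L$-Lipschitz* if (A1) holds with $\omega(t)=Lt$ and $f(x,\cdot)$ is $L$-Lipschitz on $\Omega$ for every $x\in C$.

Since $C$ is compact and convex, (A2) implies that (EP) has a solution, by Ky Fan's inequality [15]. Thus (A2) and (A3) imply the hypotheses of both convergence theorems in [4].

Accuracy is measured by the dual gap

$$\operatorname{gap}(x):=\max_{y\in C}f(y,x).$$

Under (A2) and (A3), it vanishes exactly at the solutions [4, Lemma 2.2], and $\operatorname{gap}(x)\le-\min_{y\in C}f(x,y)$. Our lower bounds therefore apply to the latter quantity as well.

**Definition 2.2** An *$N$-step method* knows $C$, $\Omega$ and the parameters of the problem class. At step $t=1,\dots,N$ it chooses $x^t\in C$ and receives the functions

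$$f(z,\cdot):\Omega\to\mathbb R\qquad\text{for all } z\in\operatorname{conv}\{x^1,\dots,x^t\}.$$

It then outputs $x^{N+1}\in C$. Each choice may depend on the earlier answers and, measurably, on a random seed. Computation is unrestricted.

An iteration of either algorithm in [4] takes at most two steps: one at the current iterate and one at the solution of the auxiliary program. All linesearch points lie between these two, and subgradients can be selected from the functions received. This remains true for any Bregman function, any parameters and any number of stored cuts.

**LEMMA 2.1** *Let $g$ be convex and continuous on $C$, and let $p$ minimize $g+\frac1{2\rho}\|\cdot-x\|^2$ over $C$. Then*

$$g(p)-g(w)\le\frac1{2\rho}\big(\|w-x\|^2-\|w-p\|^2-\|p-x\|^2\big)\quad\forall w\in C.$$

This is the usual growth inequality for a strongly convex function at its minimizer.

All our examples use the same data. Given an integer $N\ge1$ and $R>0$, put

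$$m=2N,\qquad s=\frac R{\sqrt m},\qquad\theta=\frac1{16m},\qquad h_i=1-4\theta i\quad(1\le i\le m).$$

Then $h_m=3/4$, $\theta\le1/32$ and $h_m-\theta\ge23/32$. Let $d=2^{10}m^5$ and

$$B=\{u\in\mathbb R^d:\|u\|\le R\},\qquad X=B\cap\mathbb R^d_+.$$

Divide the coordinates into $m$ blocks of size $2^{10}m^4$. A *key* $\pi=(\pi_1,\dots,\pi_m)$ selects one coordinate from each block. Let $u^*\in X$ equal $s$ on these coordinates and $0$ elsewhere.

A vector $u$ is *$t$-blind* if $|u_{\pi_i}|\le\theta s$ for all $i\ge t$. A pair of vectors is $t$-blind if both members are.

**LEMMA 2.2** *Let $C\subset B$ or $C\subset B\times B$, with $C$ and $\Omega$ independent of the key. Suppose that the bifunctions $f_\pi$ have the following property.*

(H) *For each $t\le N$ there is a bifunction $f^t_\pi$, depending only on $\pi_1,\dots,\pi_t$, such that $f_\pi(z,\cdot)=f_\pi^t(z,\cdot)$ on $\Omega$ for every $t$-blind $z\in C$.*

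*Then for every $N$-step method there is a key for which the output is $(N+1)$-blind with probability at least $1/2$.*

*Proof* Fix the seed and choose $\pi$ uniformly. Consider the simulated run in which step $t$ is answered using $f^t_\pi$. If the method is undefined on some history, let it choose a fixed point of $C$.

The $t$-th point $\hat x^t$ of this run depends only on $\pi_1,\dots,\pi_{t-1}$. It has at most $2R^2/(\theta s)^2=2^9m^3$ coordinates of absolute value greater than $\theta s$. The entries $\pi_t,\dots,\pi_m$ are independent of $\hat x^t$ and uniform on disjoint blocks. Hence

$$\Pr(\hat x^t\text{ is not $t$-blind})\le\frac{2^9m^3}{2^{10}m^4}=\frac1{2m}.$$

As $N+1\le m$, with probability at least $1/2$ each $\hat x^t$, $t\le N+1$, is $t$-blind. On this event every point of $\operatorname{conv}\{\hat x^1,\dots,\hat x^t\}$ is $t$-blind. By (H) and induction, the true run then coincides with the simulated one. Averaging over the seed and selecting a key completes the proof. □

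Property (H) is preserved by scaling and by adding a bifunction independent of $\pi$. We omit the subscript $\pi$ from now on. In each example, $f^t$ is obtained by keeping only the indices $i\le t$, with all constants unchanged.

## 3. A lower bound for monotone EPs

**Example 1.** For $u\in\mathbb R^d$, put $\mu(u)=s^{-1}\max_j(-u_j)_+$ and

$$M_0(u)=\mu(u),\qquad M_i(u)=\max\{M_{i-1}(u),\ h_i-u_{\pi_i}/s\},\qquad A_i(u)=M_i(u)-\mu(u).$$

Write $\Delta A_i=A_i-A_{i-1}$ and define

$$W(u,v)=\sum_{i=1}^mA_i(u)\,\Delta A_i(v). \tag{3.1}$$

On $\Omega=\mathbb R^d$, with $C=B$, let

$$f_1(x,y)=W(y,x)-W(x,x)+\mu(y)-\mu(x).$$

**Remark 3.1** The increments of a running maximum are the pushing terms in Skorokhod's reflection problem. The monotonicity computation below is a discrete relative of Tanaka's inequality for that problem [16]. Pairing these increments with a second running maximum makes $f_1$ Lipschitz in its first variable.

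**LEMMA 3.1** *The bifunction $f_1$ is $7/s$-Lipschitz and satisfies* (A2), (A3) *and* (H).

*Proof* Each $M_i$ is convex and $1/s$-Lipschitz. Since $-u_{\pi_i}/s\le\mu(u)$, we have

$$0=A_0\le A_1\le\dots\le A_m\le1.$$

Therefore

$$W(y,x)+\mu(y)=\sum_{i=1}^m\Delta A_i(x)M_i(y)+(1-A_m(x))M_0(y)$$

is a convex combination of the functions $M_i(y)$. This proves (A2) and shows that $f_1(x,\cdot)$ is $1/s$-Lipschitz.

By (3.1), $W$ is $2/s$-Lipschitz in its first argument. Interchanging the order of summation gives

$$W(u,v)=\sum_{i=1}^m\Delta A_i(u)\big(M_m(v)-M_{i-1}(v)\big),$$

so $W$ is also $2/s$-Lipschitz in its second argument. Thus $f_1(\cdot,y)$ has Lipschitz constant at most $(2+4+1)/s$.

With $e_i=A_i(x)-A_i(y)$, we have $e_0=0$ and

$$f_1(x,y)+f_1(y,x)=-\sum_{i=1}^me_i(e_i-e_{i-1})=-\frac12e_m^2-\frac12\sum_{i=1}^m(e_i-e_{i-1})^2\le0.$$

Finally, let $z$ be $t$-blind. For $i>t$,

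$$h_i-z_{\pi_i}/s\le h_t-3\theta<h_t-z_{\pi_t}/s.$$

Hence $\Delta A_i(z)=0$ for $i>t$, and only the indices $i\le t$ contribute to $f_1(z,\cdot)$. This is (H). □

**THEOREM 3.1** *Let $L,D>0$ and $N\ge1$, and let $C$ be the ball of diameter $D$ centred at the origin in dimension $2^{15}N^5$. For every $N$-step method there is an $L$-Lipschitz bifunction satisfying* (A2) *and* (A3) *such that, with probability at least $1/2$,*

$$\operatorname{gap}(x^{N+1})\ge\frac{LD}{180\sqrt N}.$$

*Proof* Take $R=D/2$ and $f=(Ls/7)f_1$. By Lemmas 2.2 and 3.1, it suffices to bound the gap at an $(N+1)$-blind point $x$. Such a point satisfies $M_m(x)\ge h_m-\theta\ge2/3$.

Let $y\in C$ agree with $u^*$ except that $y_{\pi_m}=s(h_m-1/3)$. Then $\mu(y)=0$, $A_i(y)=0$ for $i<m$, and $A_m(y)=1/3$. Consequently

$$f_1(y,x)=\frac13\Big(A_m(x)-\frac13\Big)+\mu(x)\ge\frac13\Big(M_m(x)-\frac13\Big)\ge\frac19.$$

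Thus $\operatorname{gap}(x)\ge Ls/63$, and $s=D/\sqrt{8N}$ gives the result. □

A Tikhonov regularization of the same example gives a bound on the distance to the solution.

**THEOREM 3.2** *Let $L,\gamma>0$ and $N\ge1$, and let $C=B$ with $R=L/(17\gamma\sqrt{2N})$. For every $N$-step method there is an $L$-Lipschitz, $\gamma$-strongly monotone bifunction satisfying* (A2) *whose unique solution $\bar x$ obeys, with probability at least $1/2$,*

$$\|x^{N+1}-\bar x\|\ge\frac{L}{160\,\gamma\sqrt N}.$$

*Proof* Take

$$f(x,y)=2\gamma R^2f_1(x,y)+\gamma\langle x,y-x\rangle.$$

This bifunction is $\gamma$-strongly monotone and satisfies (A2) and (H). Its Lipschitz constant is at most $14\gamma R\sqrt m+3\gamma R\le L$.

Put $a=A_m(\bar x)$. We have $A_i(u^*)=\mu(u^*)=0$, $W(\bar x,\bar x)\ge a^2/2$ and $\langle\bar x,u^*-\bar x\rangle\le R^2/4$. Hence $f(\bar x,u^*)\ge0$ implies

$$\frac{a^2}2+\mu(\bar x)\le\frac18.$$

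It follows that $a\le1/2$ and $M_m(\bar x)\le a-a^2/2+1/8\le1/2$. Therefore $\bar x_{\pi_i}\ge s(h_i-1/2)\ge s/4$ for every $i$.

An $(N+1)$-blind point thus differs from $\bar x$ by at least $7s/32$ in each of $N$ coordinates. Since $s=L/(34\gamma N)$, its distance from $\bar x$ is at least $7L/(1088\gamma\sqrt N)$. Lemma 2.2 completes the proof. □

**Remark 3.2**

(i) The classical subgradient method attains both orders. Let $x^{k+1}=P_C(x^k-\lambda_kg^k)$, where $g^k$ is a subgradient of $f(x^k,\cdot)$ at $x^k$. Then

$$\|x^{k+1}-w\|^2\le\|x^k-w\|^2+2\lambda_kf(x^k,w)+\lambda_k^2L^2\quad\forall w\in C.$$

For $\lambda_k=D/(L\sqrt N)$, summation, monotonicity and convexity show that the mean of $x^1,\dots,x^N$ has gap at most $LD/\sqrt N$. In the strongly monotone case, $f(x^k,\bar x)\le-\gamma\|x^k-\bar x\|^2$ and $\|x^1-\bar x\|\le L/\gamma$. The choice $\lambda_k=1/(\gamma(k+1))$ then gives $\|x^k-\bar x\|\le L/(\gamma\sqrt k)$ by induction.

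(ii) By Theorem 3.2, no choice of Bregman function, linesearch or cuts gives the algorithms of [4] a linear rate with constants depending only on $L$, $\gamma$ and a bound on the diameter. As the solution is unique, the theorem also applies to the bilevel problem of [4], for any guess point.

## 4. Application to zero-sum games

A convex–concave function $\Lambda$ defines the Nikaido–Isoda bifunction

$$f\big((u,v),(u',v')\big)=\Lambda(u',v)-\Lambda(u,v'). \tag{4.1}$$

Here $f(x,y)=-f(y,x)$, and the dual gap is the duality gap of the game. A step at $(u,v)$ reveals each player's whole loss function against the other's strategy, up to a constant. The key must now be hidden from both players, and nonnegativity of the strategies makes this possible.

**Example 2.** Let $U=\{u\in\mathbb R^d:u_j>-\theta s\ \forall j\}$, $\Omega=U\times U$ and $C=X\times X$. In this section $\mu$ is replaced by $0$, so that

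$$A_i(u)=\max_{0\le j\le i}a_j(u),\qquad a_0=0,\quad a_j(u)=h_j-u_{\pi_j}/s.$$

On $U$ the functions $A_i$ are convex and $1/s$-Lipschitz, with values in $[0,1]$. With $W$ as in (3.1), define

$$\Lambda(u,v)=W(u,v)+\frac12\big(A_m(u)-A_m(v)\big)_+^2-\frac12A_m(v)^2. \tag{4.2}$$

Let $f_2$ be the bifunction (4.1) of this game.

**LEMMA 4.1** *On $U\times U$, the function $\Lambda$ is convex in $u$, concave in $v$ and $1/s$-Lipschitz in each variable, and $|\Lambda|\le1/2$. Moreover, $f_2$ satisfies* (H).

*Proof* Summation by parts gives

$$W(u,v)+\sum_{i=1}^mA_{i-1}(v)\Delta A_i(u)=A_m(u)A_m(v).$$

Using $t_+^2+(-t)_+^2=t^2$, we obtain a second formula:

$$\Lambda(u,v)=-\sum_{i=1}^mA_{i-1}(v)\Delta A_i(u)-\frac12\big(A_m(v)-A_m(u)\big)_+^2+\frac12A_m(u)^2. \tag{4.3}$$

Formula (4.2) shows that $\Lambda$ is convex in $u$ and at least $-1/2$. Its first two terms have Lipschitz constants in $u$ at most $A_m(v)/s$ and $(1-A_m(v))/s$. In the same way, (4.3) shows that $\Lambda$ is concave and $1/s$-Lipschitz in $v$, and at most $1/2$.

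Let $\Lambda^t$ be defined using only the indices $i\le t$. Both formulas hold for $\Lambda^t$ as well. Suppose that $v\in X$ is $t$-blind. For every $w\in U$ and $i>t$,

$$a_i(w)<h_i+\theta\le h_t-3\theta<A_t(v).$$

Taking $w=v$ gives $\Delta A_i(v)=0$ for $i>t$. Taking $w=u$ gives

$$\big(A_m(u)-A_m(v)\big)_+=\big(A_t(u)-A_t(v)\big)_+\quad\forall u\in U.$$

By (4.2), $\Lambda(\cdot,v)=\Lambda^t(\cdot,v)$ on $U$. If $u$ is $t$-blind, the same argument applied to (4.3) gives $\Lambda(u,\cdot)=\Lambda^t(u,\cdot)$. This proves (H). □

**LEMMA 4.2** *The bifunction $f_2$ satisfies* (1.2) *with $c=3/(2s^2)$.*

*Proof* We first show that, for $u,u',v,v'\in U$,

$$|\Lambda(u,v)-\Lambda(u',v)-\Lambda(u,v')+\Lambda(u',v')|\le\frac3{s^2}\|u-u'\|\,\|v-v'\|. \tag{4.4}$$

The last term of (4.2) contributes nothing to this mixed difference. The middle term contributes at most $s^{-2}\|u-u'\|\|v-v'\|$, because $t\mapsto t_+$ is $1$-Lipschitz. It remains to bound the contribution of $W$ by twice this amount.

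Cut $[u,u']$ into finitely many segments, in the interior of each of which the order of $a_0,\dots,a_m$ is constant. On each segment $A_i=a_{\sigma(i)}$, where $\sigma(i)$ is the smallest maximizing index at interior points. The map $\sigma$ is nondecreasing. Cut $[v,v']$ likewise, obtaining maps $\tau$.

Both the mixed difference and the product of lengths are additive over the resulting grid, so we may consider a single cell. With $\alpha=a(u)-a(u')$ and $\beta=a(v)-a(v')$, the mixed difference of $W$ on that cell is

$$\sum_{i=1}^m\alpha_{\sigma(i)}\big(\beta_{\tau(i)}-\beta_{\tau(i-1)}\big).$$

Choose $0=i_0<\dots<i_p=m$ so that the integer intervals $(i_{l-1},i_l]$ are the maximal ones in $\{1,\dots,m\}$ on which $\sigma$ is constant. The sum telescopes to

$$\sum_{l=1}^p\alpha_{\sigma(i_l)}\big(\beta_{\tau(i_l)}-\beta_{\tau(i_{l-1})}\big).$$

Discard the terms with $\tau(i_l)=\tau(i_{l-1})$. Along the remaining terms, each of the three sequences $\sigma(i_l)$, $\tau(i_l)$ and $\tau(i_{l-1})$ is strictly increasing. By the Cauchy–Schwarz inequality, the sum has absolute value at most

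$$2\|\alpha\|\|\beta\|\le2s^{-2}\|u-u'\|\|v-v'\|.$$

This proves (4.4).

Now let $x=(u,v)$, $y=(u',v')$ and $z=(u'',v'')$. After adding and subtracting $\Lambda(u',v')$, the quantity $f_2(x,z)-f_2(x,y)-f_2(y,z)$ is a sum of two mixed differences. By (4.4), it is at most

$$\frac3{s^2}\big(\|u''-u'\|\|v-v'\|+\|u-u'\|\|v''-v'\|\big)\le\frac3{2s^2}\big(\|x-y\|^2+\|y-z\|^2\big).\qquad\square$$

In the next theorem, $c=\infty$ means that (1.2) is not imposed.

**THEOREM 4.1** *Let $\omega$ be a modulus, $c\in(0,\infty]$, $D>0$ and $N\ge1$. Put*

$$\varepsilon_N=\min\big\{\omega(D/\sqrt N),\ cD^2/N\big\}.$$

(i) *Let $C=X\times X$ with $R=D/2$, a set of diameter $D$ in dimension $2^{16}N^5$. For every $N$-step method there is a convex–concave game whose bifunction satisfies* (A1)–(A3) *and* (1.2)*, and for which $\operatorname{gap}(x^{N+1})\ge\varepsilon_N/32$ with probability at least $1/2$. If $\omega(t)=Lt$, this bifunction is $L$-Lipschitz.*

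(ii) *On every $C$ of diameter at most $D$, a deterministic $2N$-step method achieves gap at most $4\varepsilon_N$ for all bifunctions satisfying* (A1)–(A3) *and* (1.2).

*Proof* (i) By Lemma 4.1, $f_2$ is $\sqrt2/s$-Lipschitz in each variable and $|f_2|\le1$. Hence

$$|f_2(x,y)-f_2(x',y)|\le2\min\{1,\|x-x'\|/s\}.$$

Take $f=Hf_2$ with $H=\frac12\min\{\omega(s),cs^2\}$. Then (2.1) and Lemmas 4.1 and 4.2 give all the required properties.

If $x=(u,v)$ is $(N+1)$-blind, then

$$\operatorname{gap}(x)\ge H\big(\Lambda(u,u^*)-\Lambda(u^*,v)\big)=\frac H2\big(A_m(u)^2+A_m(v)^2\big)\ge\Big(\frac{23}{32}\Big)^2H\ge\frac H2.$$

Since $s=D/\sqrt{8N}$, (2.1) gives $H\ge\varepsilon_N/16$. Now apply Lemma 2.2.

(ii) We use the extragradient method of [2], averaged as in [8]. As in universal gradient methods [17], the modulus is bounded by a constant plus a quadratic. Suppose that on $C$

$$f(x,z)-f(x,y)-f(y,z)\le\delta+\frac1{2\rho}\big(\|x-y\|^2+\|y-z\|^2\big). \tag{4.5}$$

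Starting from $x^1\in C$, compute for $k=1,\dots,N$

$$y^k=\operatorname*{argmin}_{y\in C}\Big\{f(x^k,y)+\frac{\|y-x^k\|^2}{2\rho}\Big\},\qquad x^{k+1}=\operatorname*{argmin}_{y\in C}\Big\{f(y^k,y)+\frac{\|y-x^k\|^2}{2\rho}\Big\}.$$

Apply Lemma 2.1 to the first program at the point $x^{k+1}$, and to the second at any $w\in C$. Adding and using (4.5), we get

$$-f(y^k,w)\le\delta+\frac1{2\rho}\big(\|w-x^k\|^2-\|w-x^{k+1}\|^2\big).$$

By monotonicity and convexity, the mean of $y^1,\dots,y^N$ has gap at most $\delta+D^2/(2\rho N)$.

If $c<\infty$, we may take $\delta=0$ and $1/(2\rho)=c$, which gives $cD^2/N$. Alternatively, (A1) and $f(y,y)=0$ bound the left side of (4.5) by $2\omega(\|x-y\|)$. With $r=D/\sqrt N$, (2.1) allows $\delta=2\omega(r)$ and $1/(2\rho)=2\omega(r)/r^2$, which gives $4\omega(r)$. The better of these two choices proves (ii). □

**Remark 4.1**

(i) Take $\omega(t)=\min\{1,t\sqrt N/D\}$ and $c=\infty$. The theorem gives games with $|f|\le1$ whose gap after $N$ steps is at least $1/32$ with probability at least $1/2$. Thus continuity, as assumed in [4], yields no dimension-free rate even for uniformly bounded monotone bifunctions.

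(ii) Suppose that two players repeat the game $N$ times and observe their whole loss functions after each round. The sum of their regrets is at least $N$ times the gap of their mean strategies. For $\omega(t)=Lt$ and any pair of learning rules, some game in the family therefore forces total regret at least $LD\sqrt N/32$ with probability at least $1/2$.

## 5. The cyclically monotone case

Under cyclic monotonicity the auxiliary programs do help. The following algorithm is the accelerated scheme of Auslender and Teboulle [18], with the linearization replaced by $f(z,\cdot)$. Its analysis follows the optimistic online-to-batch argument [19], with (A1) in place of smoothness.

**Algorithm 1.** Fix $N$, put $r=DN^{-3/2}$ and $\rho=D^2/(4N^2\omega(r))$, and choose $x^0=y^0\in C$. For $k=1,\dots,N$, with $\tau_k=2/(k+1)$:

*Step 1.* Set $z^k=(1-\tau_k)x^{k-1}+\tau_ky^{k-1}$.

*Step 2.* Let $y^k$ minimize $kf(z^k,y)+\frac1{2\rho}\|y-y^{k-1}\|^2$ over $y\in C$.

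*Step 3.* Set $x^k=(1-\tau_k)x^{k-1}+\tau_ky^k$.

Only the functions $f(z^k,\cdot)$ are used, so this is an $N$-step method. Its output is $x^N$.

**THEOREM 5.1** *If $f$ is cyclically monotone and satisfies* (A1) *and* (A2)*, then Algorithm 1 gives*

$$\operatorname{gap}(x^N)\le10\,\omega(DN^{-3/2}).$$

*Proof* Fix $w\in C$ and put $T_k=k(k+1)/2$ and $E_k=T_k(\Phi(x^k)-\Phi(w))$. Since $T_kx^k=T_{k-1}x^{k-1}+ky^k$, convexity gives

$$0\le T_{k-1}f(x^k,x^{k-1})+kf(x^k,y^k).$$

Together with Definition 2.1(c), this yields

$$E_k-E_{k-1}\le-T_{k-1}f(x^k,x^{k-1})-kf(x^k,w)\le k\big(f(x^k,y^k)-f(x^k,w)\big).$$

Let $d_k=\|y^k-y^{k-1}\|$, so that $\|x^k-z^k\|=\tau_kd_k$. By (A1) and (2.1), replacing $x^k$ with $z^k$ on the right costs at most

$$2k\,\omega(\tau_kd_k)\le2k\,\omega(r)+\frac{4\omega(r)d_k}{r}\le2k\,\omega(r)+\frac{d_k^2}{2\rho}+\frac{8\rho\,\omega(r)^2}{r^2}.$$

Lemma 2.1 applied to Step 2 now gives

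$$E_k-E_{k-1}\le\frac{\|w-y^{k-1}\|^2-\|w-y^k\|^2}{2\rho}+2k\,\omega(r)+\frac{8\rho\,\omega(r)^2}{r^2}.$$

Summing and inserting the values of $r$ and $\rho$, we obtain

$$E_N\le(4N^2+2T_N)\,\omega(r)\le10\,T_N\,\omega(r).$$

Finally, $f(w,x^N)\le E_N/T_N$ for every $w\in C$. □

The matching example uses lower models of Nemirovski's function [14]. The same length scale $DN^{-3/2}$ governs the lower bound for ball optimization oracles in [20].

**Example 3.** On $\Omega=\mathbb R^d$, with $\mu$ as in Example 1, define

$$\varphi_i(u)=h_i+\max\{\mu(u)-1,\,-u_{\pi_i}/s\},\qquad\Phi=\max_{1\le i\le m}\varphi_i,$$

$$f_3(x,y)=\max_{1\le i\le m}\big\{\varphi_i(y)-8m\,(\Phi(x)-\varphi_i(x))\big\}-\Phi(x).$$

**THEOREM 5.2** *Let $\omega$ be a modulus, $D>0$ and $N\ge1$, and let $C=X$ with $R=D/2$. For every $N$-step method there is a cyclically monotone bifunction satisfying* (A1) *and* (A2) *such that, with probability at least $1/2$,*

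$$\operatorname{gap}(x^{N+1})\ge\frac1{160}\,\omega(DN^{-3/2}).$$

*If $\omega(t)=Lt$, the bifunction is $L$-Lipschitz, and the statement also holds for $C=B$.*

*Proof* Each $\varphi_i$ is convex and $1/s$-Lipschitz, and

$$h_i+\mu-1\le\varphi_i\le h_i+\mu. \tag{5.1}$$

Thus $f_3$ satisfies (A2). From its definition, $f_3(x,x)=0$ and $f_3(x,y)\le\Phi(y)-\Phi(x)$.

Put $r=s/(9m)$. On $\mathbb R^d$, the bifunction $f_3$ is Lipschitz in each variable with constant $(16m+1)/s\le2/r$. On $X$ we have $\mu=0$, so (5.1) gives $f_3(x,y)\le\Phi(y)-\Phi(x)\le1$. Choosing $i$ with $\varphi_i(x)=\Phi(x)$ also gives $f_3(x,y)\ge\varphi_i(y)-\varphi_i(x)\ge-1$. By (2.1),

$$f=\tfrac12\,\omega(r)f_3$$

satisfies (A1) on $X$. If $\omega(t)=Lt$, it is $L$-Lipschitz on the whole space.

To verify (H), let $z$ be $t$-blind and $i>t$. Then

$$\varphi_t(z)-\varphi_i(z)\ge4\theta-2\theta=\frac1{8m},$$

whereas $\varphi_i(y)-\varphi_t(y)\le1$ for every $y$, by (5.1). So the index $t$ dominates $i$ both in $\Phi(z)$ and in the maximum defining $f_3(z,y)$.

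Let $y\in X$ agree with $u^*$ except that $y_{\pi_m}=sh_m$. Then $\varphi_i(y)<0$ for $i<m$ and $\varphi_m(y)=\Phi(y)=0$. For every $(N+1)$-blind $x$,

$$f_3(y,x)\ge\varphi_m(x)\ge h_m-\theta\ge\frac23.$$

Hence $\operatorname{gap}(x)\ge\omega(r)/3$. Since $r=DN^{-3/2}/(36\sqrt2)$, the result follows from (2.1) and Lemma 2.2. □

## 6. Conclusion

We have determined, up to absolute constants, the dimension-free dual gap attainable with exact auxiliary programs and arbitrary linesearches. It is $\omega(DN^{-1/2})$ for monotone bifunctions, already for zero-sum games, and $\omega(DN^{-3/2})$ for cyclically monotone ones. In the monotone class, the Lipschitz-type condition improves the order only when $cD^2/N$ is the smaller quantity. Without that condition, strong monotonicity and Lipschitz continuity do not give a dimension-free linear rate.

The examples depend on $N$ and have dimension $O(N^5)$, so they do not exclude faster rates in a fixed dimension. We have not determined the smallest dimension in which the bounds hold, or whether the Lipschitz zero-sum example can be realized on a product of full balls.

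## References

[1] Mastroeni G. On auxiliary principle for equilibrium problems. In: Equilibrium problems and variational models. Kluwer; 2003. p. 289–298.

[2] Quoc TD, Muu LD, Nguyen VH. Extragradient algorithms extended to equilibrium problems. Optimization. 2008;57:749–776.

[3] Muu LD, Quoc TD. Regularization algorithms for solving monotone Ky Fan inequalities with application to a Nash-Cournot equilibrium model. J. Optim. Theory Appl. 2009;142:185–204.

[4] Dinh BV, Muu LD. A projection algorithm for solving pseudomonotone equilibrium problems and its application to a class of bilevel equilibria. Optimization. 2015;64:559–575.

[5] Solodov MV, Svaiter BF. A new projection method for variational inequality problems. SIAM J. Control Optim. 1999;37:765–776.

[6] Dinh BV, Thanh TTH, Tuyen BT, Chen JS. The variants of projection extragradient algorithms for nonmonotone equilibrium problems in Hilbert spaces. Optim. Lett. 2026. doi:10.1007/s11590-026-02328-3.

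[7] Nemirovski AS, Yudin DB. Problem complexity and method efficiency in optimization. Wiley; 1983.

[8] Nemirovski A. Prox-method with rate of convergence O(1/t) for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim. 2004;15:229–251.

[9] Yao Y, Jolaoso LO, Shehu Y, Yao JC. Primal methods for constrained variational inequalities: optimal rates, feasibility trade-offs, and lower bounds. arXiv:2609.32981; 2026.

[10] Ouyang Y, Xu Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program. 2021;185:1–35.

[11] Zhang J, Hong M, Zhang S. On lower iteration complexity bounds for the convex concave saddle point problems. Math. Program. 2022;194:901–935.

[12] Hazan E, Koren T. The computational power of optimization in online learning. In: Proceedings of STOC; 2016.

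[13] Woodworth B, Srebro N. Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29; 2016.

[14] Nemirovski A. On parallel complexity of nonsmooth convex optimization. J. Complexity. 1994;10:451–463.

[15] Fan K. A minimax inequality and applications. In: Inequalities III. Academic Press; 1972. p. 103–113.

[16] Tanaka H. Stochastic differential equations with reflecting boundary condition in convex regions. Hiroshima Math. J. 1979;9:163–177.

[17] Nesterov Y. Universal gradient methods for convex optimization problems. Math. Program. 2015;152:381–404.

[18] Auslender A, Teboulle M. Interior gradient and proximal methods for convex and conic optimization. SIAM J. Optim. 2006;16:697–725.

[19] Cutkosky A. Anytime online-to-batch, optimism and acceleration. In: Proceedings of ICML; 2019.

[20] Carmon Y, Jambulapati A, Jiang Q, Jin Y, Lee YT, Sidford A, Tian K. Acceleration with a ball optimization oracle. In: Advances in Neural Information Processing Systems 33; 2020.
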